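\documentclass[11pt,letterpaper]{article}
\usepackage{amssymb,amsthm,amsmath}
\usepackage[margin=1in]{geometry}
\usepackage{natbib}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}{Definition}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\Sp}{\mathbb{S}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\Pj}{\mathcal{P}}
\newcommand{\N}{\mathcal{N}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\width}{width}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{trace}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{Sufficient Dimension Reduction Along an Unknown Hierarchy: The Exponent $3/2$ for Well-Conditioned Gaussian Models of Bounded Width}
\author{Claude}
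\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A Gaussian vector $Y\in\R^p$ has width at most $k$ if its coordinates can be split recursively so that every cluster interacts with the remaining coordinates through a sufficient reduction of dimension at most $k$. Latent trees, and graphical models of bounded treewidth with any number of latent variables, have bounded width. In this paper, we study the estimation of such models in Kullback--Leibler divergence when the hierarchy is unknown and no incoherence, identifiability or edge-strength condition is available. For fixed $k$, and with the eigenvalues of the correlation matrix bounded below, we give a polynomial-time estimator that reaches accuracy $\epsilon\le 1$ from $O(p^{3/2}\log p/\epsilon)$ samples. Exhaustive search needs only $O(p\log p/\epsilon)$ samples. Nevertheless, no polynomial-time method can lower the exponent $3/2$. We prove this for polynomially small $\epsilon$ under the planted clique conjecture, and for constant $\epsilon$ under its bipartite version. The estimator also accommodates an additional sparse graph and a low-rank regression on covariates.
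\end{abstract}

\section{Introduction}

Given covariates $X\in\R^q$ and responses $Y\in\R^p$, a sufficient dimension reduction (SDR) is a low-dimensional function of $X$ that retains everything $X$ says about $Y$ \citep{Li}. \citet{TC} pointed out that such a reduction leaves much undone when $p$ is large, because the conditional law of $Y$ still has of order $p^2$ parameters. They proposed a convex program for fitting the model
\begin{equation}\label{eq:model}
Y\,|\,X\sim \N(B^\star X,\Sigma^\star),\qquad \Theta^\star\triangleq(\Sigma^\star)^{-1}=S^\star-L^\star .
\end{equation}
Here the low-rank matrix $B^\star$ specifies the reduction, the sparse matrix $S^\star$ specifies a graph on the responses, and the low-rank matrix $L^\star$ is the effect of a few latent variables. Their starting point is the identity
\begin{equation}\label{eq:nullity}
\rank(\Sigma_{A,A^c})=\rank(\Theta_{A,A^c}),
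\end{equation}
valid for every positive definite $\Sigma=\Theta^{-1}$ and every index set $A$. It follows from $\Theta_{A,A}\Sigma_{A,A^c}+\Theta_{A,A^c}\Sigma_{A^c,A^c}=0$. The common value is the dimension of the smallest linear reduction of the variables in $A$ that is sufficient for the others.

In many problems the latent variables are neither few nor spread over all the responses. Stock returns load on a market factor, on sector factors, and on narrower industry factors. Traits of related species depend on all their unobserved ancestors. The number of latent variables is then comparable to $p$, most of them touch few responses, and some are too weak to detect. The decomposition in \eqref{eq:model} is no longer identifiable, and the existing guarantees do not apply. The model is still concise, because each sector or clade communicates with the other responses through a sufficient reduction of its own. We ask how much of this concision a tractable estimator can exploit when it is not told the clusters.

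\subsection{Our Contributions}

We answer this question for the task of estimating the distribution. Call the largest rank in \eqref{eq:nullity}, over the clusters of the best hierarchy, the \emph{width} of the model (Definition~\ref{def:width}). Our results cover the following two extensions of \eqref{eq:model}.

\medskip
\noindent{\bf Groups of responses.} The responses fall into $K$ unknown groups, and each group is adjacent to at most $k$ latent variables. The latent variables interact arbitrarily with each other, and $S^\star$ has degree at most $d$. The case $K=1$ is the model of \citet{TC}.

\medskip
\noindent{\bf Hierarchies of responses.} The matrix $S^\star$ has degree at most $d$, and $L^\star$ has width at most $k$ but arbitrary rank. This class contains latent trees, linear state-space models with shuffled time indices, and all marginals of graphical models of bounded treewidth.

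\medskip
For fixed $d$ and $k$, the table gives the number of samples that suffices for constant Kullback--Leibler error when there are no covariates.
\begin{center}
\begin{tabular}{|l|c|c|c|}
\hline
 & sample covariance & polynomial time & exhaustive search\\
\hline
$K\le\sqrt p$ groups & $p^2$ & $Kp\log p$ & $p\log p$\\
hierarchy & $p^2$ & $p^{3/2}\log p$ & $p\log p$\\
\hline
\end{tabular}
\end{center}
The middle column is our main result (Theorem~\ref{thm:main} and Corollary~\ref{cor:width}). Its only assumption beyond the structure is a lower bound on most eigenvalues of the standardized precision matrix. The same result holds with the covariance matrix in place of the precision matrix throughout. The running time is $p^{O(k)}$ once the sample covariance is formed. A rank-$r$ regression on arbitrary covariates adds $O(r(p+q))$ samples (Corollary~\ref{cor:sdr}).

The last column needs no eigenvalue condition (Theorem~\ref{thm:info}). The gap between the last two columns is unavoidable under standard hardness conjectures. Theorem~\ref{thm:hard} shows that the polynomial-time error rates $Kp/n$ and $p^{3/2}/n$ from $n$ samples cannot be improved by any power of $p$, even for well-conditioned factor models with $d=k=1$. For $n=p^c$ with $c>3$ this follows from the planted clique conjecture, and for all $c\ge1$ it follows from the bipartite version.

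Our estimator does not try to find the clusters, which are not identifiable. It fits each row of a pilot estimate by $k$ other rows, allowing a few outlying entries, and it collects the outliers into a sparse matrix. The rows used in these fits may belong to the wrong clusters. We show that subtracting the sparse matrix nevertheless leaves a matrix close to low rank, which a nuclear norm penalty then estimates. The key tool is a lemma on deleting the large entries of a low-rank matrix, with an error that does not depend on how large they are (Lemma~\ref{lem:mask}).

\subsection{Related Work}

The estimator of \citet{TC} builds on that of \citet{CPW}; see also \citet{Frot}. These papers recover the support of $S^\star$ and the rank of $L^\star$ under irrepresentability and signal-strength conditions. Frobenius norm bounds are known under an incoherence condition on the Fisher information \citep{Meng}, in terms of an identifiability constant \citep{PS}, and under a spikiness condition that leaves a non-vanishing error term \citep{ANW}. We make no such assumption, and accordingly we estimate the distribution rather than its components.

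Fully observed Gaussian trees can be learned efficiently from nearly linearly many samples \citep{Wang,Gayen}. Latent trees can be reconstructed when their edges are not too weak and their effective depth is controlled \citep{Choi}. Learning without edge-strength conditions has been studied for binary latent trees \citep{Choo}. For Gaussian latent trees without such conditions, we know of no earlier polynomial-time guarantee with subquadratic sample size.

Our width is the real analog of the rank-width of \citet{OS}, and Proposition~\ref{prop:tw} parallels the comparison with treewidth in \citet{Oum}. When the hierarchy is known, matrices of bounded width are the hierarchically semiseparable matrices of numerical linear algebra \citep{Xia}. We use bases of maximal volume \citep{GT}. Peeling such sets repeatedly in order to tolerate outliers is an idea from computational geometry \citep{AHY}.

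The exponent $3/2$ also occurs in graphon estimation and related problems \citep{Chatterjee,ZLZ}, where \citet{LG} proved lower bounds for low-degree polynomials. In those problems the entries of the signal are no larger than the noise. Here they can exceed it by a factor of $\sqrt n$, which is the main difficulty. Reductions from planted clique to sparse principal component analysis began with \citet{BR}. The first step of our reduction uses devices of \citet{MW}, \citet{BBH} and \citet{BB19}. The second step hides one planted factor among many artificial ones.

\subsection{Notation}

We write $[p]=\{1,\dots,p\}$ with $p\ge2$, $\Sp^p$ for the symmetric $p\times p$ matrices, and $U'$ for the transpose. The norms $\|U\|_{\ell_\infty}$, $\|U\|_2$, $\|U\|_F$ and $\|U\|_\star$ are the entrywise maximum, spectral, Frobenius and nuclear norms. The largest number of nonzeros in a row of $U$ is $\deg(U)$. For a set $\B$ of positions, $\Pj_\B(U)$ agrees with $U$ on $\B$ and vanishes elsewhere. The letter $C$ denotes absolute constants. Running times count operations on real numbers, with eigendecompositions and random draws treated as exact.

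\section{Estimation in Polynomial Time}

Until Corollary~\ref{cor:sdr} there are no covariates. We observe i.i.d.\ samples $Y^{(1)},\dots,Y^{(n)}$ from $\N(0,\Sigma^\star)$ with $\Sigma^\star\succ0$, and we put $\Sigma_n=\frac1n\sum_iY^{(i)}{Y^{(i)}}'$.

\subsection{Technical Setup}

Our loss is the sum of the two Kullback--Leibler divergences between $\N(0,\hat\Sigma)$ and $\N(0,\Sigma)$:
\begin{equation}\label{eq:loss}
\D(\hat\Sigma,\Sigma)\triangleq\tfrac12\tr(\Sigma^{-1}\hat\Sigma+\hat\Sigma^{-1}\Sigma)-p=\tfrac12\|\Sigma^{-1/2}(\hat\Sigma-\Sigma)\hat\Sigma^{-1/2}\|_F^2 .
\end{equation}
It is unchanged if both arguments are inverted, or if the same congruence is applied to both.

\begin{definition}\label{def:width}
A \emph{hierarchy} is the family of clusters obtained by splitting $[p]$ into two nonempty parts and continuing recursively down to singletons. For $L\in\Sp^p$, $\width(L)$ is the minimum over hierarchies of the maximum of $\rank(L_{A,A^c})$ over the clusters $A$.
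\end{definition}

The width does not depend on the diagonal and is at most the rank. By \eqref{eq:nullity}, a covariance matrix and its inverse have the same width.

\begin{proposition}\label{prop:tw}
Let $(Y,\zeta)$ be a nondegenerate Gaussian graphical model with any number of latent variables $\zeta$.
\begin{enumerate}
\item If the graph has treewidth at most $w$, then the covariance and precision matrices of $Y$ have width at most $w+1$.
\item If the edges that meet a latent variable form a graph of treewidth at most $w$, then the precision matrix of $Y$ equals $S-L$, where $S$ is the precision matrix of $Y\,|\,\zeta$ and $\width(L)\le w+1$.
\end{enumerate}
\end{proposition}

\subsection{Conditions for Consistency}

Let $M^\star$ denote either $\Theta^\star$ or $\Sigma^\star$, whichever the analyst chooses to model. For integers $k,K\ge1$ and $d\ge0$, and reals $\xi\ge0$ and $\kappa\ge1$, we consider two conditions.

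\medskip
\noindent{\bf Assumption 1.} $M^\star=S^\star-L^\star+F^\star$ with $S^\star,L^\star,F^\star\in\Sp^p$, where
\begin{itemize}
\item $\deg(S^\star)\le d$;
\item the rows of $L^\star$ can be divided into at most $K$ groups, each spanning at most $k$ dimensions;
\item $\sum_j (F^\star_{ij})^2/(M^\star_{ii}M^\star_{jj})\le\xi^2$ for every $i$.
\end{itemize}

\noindent{\bf Assumption 2.} The matrix $\diag(M^\star)^{-1/2}M^\star\diag(M^\star)^{-1/2}$ has at most $kK$ eigenvalues smaller than $1/\kappa$.

\medskip
The term $F^\star$ allows for misspecification, and it vanishes in the models of the introduction. Assumption~2 is one-sided and permits strong factors. For $M^\star=\Sigma^\star$, it holds whenever each response contains independent noise that accounts for at least a fraction $1/\kappa$ of its variance. For $M^\star=\Theta^\star=S^\star-L^\star$ with $L^\star\succeq0$, it holds whenever $S^\star\succeq\kappa^{-1}\diag(S^\star)$, whatever the strength of the latent variables. To see this, restrict $\Theta^\star$ to the kernel of $L^\star$, which has codimension at most $kK$.

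\subsection{The Estimator}\label{sec:est}

The only tuning parameter is $k$. With the absolute constant $C_0$ of Lemma~\ref{lem:pilot}, set
\[
\eta=C_0\sqrt{\frac{\log p}{n}},\qquad \rho=C_0\sqrt{\frac pn},\qquad \tau=(k+1)\eta .
\]
The pilot estimate is $\tilde M=\Sigma_n$ if $M^\star=\Sigma^\star$, and $\tilde M=\frac{n-p+2}{n}\Sigma_n^{-1}$ if $M^\star=\Theta^\star$. We rescale the coordinates so that $\tilde M$ has unit diagonal, and we undo the scaling at the end.

\begin{enumerate}
\item \emph{Cover the rows.} A set $I\subseteq[p]$ with $|I|\le k$ is said to \emph{$t$-cover} row $i$ if some $w\in[-1,1]^I$ satisfies
\[
\Big|\tilde M_{ij}-\sum_{a\in I}w_a\tilde M_{aj}\Big|\le\tau\quad\text{for all but at most $t$ indices $j$.}
\]
For $t=1,2,\dots$, cover all the rows by the greedy set cover algorithm. Stop at the first $t$ for which at most $t(1+\log p)$ sets are used. Store in row $i$ of a matrix $W\in\R^{p\times p}$ the coefficients $w$ of one selected set that covers $i$.

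\item \emph{Collect the outliers.} Let $\Omega$ be the set of positions at which $\tilde R=(\mathrm{Id}-W)\tilde M$ exceeds $\tau$ in magnitude. Put $\hat S_0=\Pj_\Omega(\tilde R)$ and $\hat S=(\hat S_0+\hat S_0')/2$.

\item \emph{Fit the remainder.} With $Q=\tilde M^{-1/2}$, return $\hat M=\hat S-\hat L$, where
\begin{equation}\label{eq:convex}
\hat L=\argmin_{L\in\Sp^p}\ \tfrac12\|Q(\hat S-L-\tilde M)Q\|_F^2+2\rho\|QLQ\|_\star .
\end{equation}
\end{enumerate}

We write $\hat\Sigma$ for $\hat M$ or $\hat M^{-1}$, as appropriate. Step~1 is well defined, because every row covers itself and one set covers all rows when $t=p$. The coefficients that fit a given set of indices $j$ form a polytope. It therefore suffices to try the vertices of an arrangement of at most $2p+2k$ hyperplanes in $\R^I$. The program \eqref{eq:convex} is solved by soft-thresholding singular values. The total running time is $O(np^2)+p^{O(k)}$.

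\subsection{High-Dimensional Consistency Result}

\begin{theorem}\label{thm:main}
Suppose that $M^\star$ satisfies Assumptions 1 and 2 and that $n\ge Cp$. Then with probability at least $1-p^{-2}$, the estimator of Section~\ref{sec:est} has the following properties:
\begin{enumerate}
\item $\frac13\Sigma^\star\preceq\hat\Sigma\preceq3\Sigma^\star$, and
\[
\D(\hat\Sigma,\Sigma^\star)\le Ck^5\kappa^2\left[\frac{(d+K)\,p\log p}{n}+p\,\xi^2\right].
\]
\item If $\xi=0$, then $\hat S$ has at most $4k(d+K)p$ nonzeros and $\rank(\hat L)\le Ck^5\kappa^2(d+K)\log p$.
\end{enumerate}
\end{theorem}

The estimator does not use $d$, $K$, $\xi$ or $\kappa$, so the bound holds for the best of the many decompositions of $M^\star$. The matrices $\hat S$ and $\hat L$ need not be close to $S^\star$ and $L^\star$, and $\hat L$ need not be positive semidefinite.

It is essential that the bound involves the sum $d+K$ and not the product. Cutting a hierarchy into about $\sqrt p$ groups of size about $\sqrt p$ gives a decomposition with $dK\asymp p$ but $d+K\asymp\sqrt p$. This leads to the next result.

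\begin{corollary}\label{cor:width}
Suppose that $M^\star=S^\star-L^\star$ with $\deg(S^\star)\le d$ and $\width(L^\star)\le k$, and that the matrix in Assumption 2 has at most $\sqrt p$ eigenvalues smaller than $1/\kappa$. If $n\ge Cp$, then with probability at least $1-p^{-2}$ the estimator with parameter $2k$ satisfies
\[
\D(\hat\Sigma,\Sigma^\star)\le Ck^5\kappa^2\,\frac{(dp+p^{3/2})\log p}{n}.
\]
\end{corollary}

We now restore the covariates. Their values may be arbitrary.

\begin{corollary}\label{cor:sdr}
Let $X^{(1)},\dots,X^{(n)}$ be fixed vectors that span $\R^q$, with $n\ge C(p+q)$. Let $Y^{(i)}\sim\N(B^\star X^{(i)},\Sigma^\star)$ be independent, where $\rank(B^\star)\le r$ and $\Sigma^\star$ satisfies the hypotheses of Theorem~\ref{thm:main} or Corollary~\ref{cor:width}. Denote the corresponding bound on $\D$ by $\mathcal E$. There is an estimator $(\hat B,\hat\Sigma)$, computable in polynomial time for fixed $k$, with the following property. With probability at least $1-2p^{-2}$, the symmetrized Kullback--Leibler divergence between $\N(\hat BX^{(i)},\hat\Sigma)$ and $\N(B^\star X^{(i)},\Sigma^\star)$, averaged over $i$, is at most $2\mathcal E+Cr(p+q)/n$.
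\end{corollary}

\section{Statistical and Computational Limits}

\subsection{Estimation Without Computational Constraints}

Exhaustive search attains the parameter count up to a logarithm, with no eigenvalue condition.

\begin{theorem}\label{thm:info}
Let $\mathcal V$ be the set of positive definite matrices $S-L$ with $S,L\in\Sp^p$ and $\deg(S)\le d$, subject to one of the following restrictions:
\begin{enumerate}
\item $\width(L)\le k$. In this case put $\ell=(d+k^2)p$.
\item The rows of $L$ form at most $K$ groups of rank at most $k$. In this case put $\ell=(d+k)p+k^2K^2$.
\end{enumerate}
If $n\ge C\ell\log p$, there is an estimator that for every $\Theta^\star\in\mathcal V$ satisfies $\D(\hat\Sigma,\Sigma^\star)\le C\ell\log p/n$ with probability at least $1-p^{-2}$.
\end{theorem}

\subsection{A Matching Barrier for Polynomial-Time Estimators}

We call a testing problem \emph{hard} if no randomized polynomial-time test has error probabilities summing to at most $1/3$ for all large $p$. The following hypotheses are the planted clique conjecture and its bipartite version; see \citet{BR} and \citet{BB20}.

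\medskip
\noindent{\bf Hypothesis PC.} For every $\gamma\in(0,\frac12)$, it is hard to distinguish the random graph $G(p,\frac12)$ from the same graph with a clique planted on $\lfloor p^{1/2-\gamma}\rfloor$ uniformly random vertices.

\medskip
\noindent{\bf Hypothesis BPC.} For every $\gamma\in(0,\frac12)$ and $c\ge1$, with $n=\lceil p^c\rceil$, it is hard to distinguish an $n\times p$ matrix of fair bits from the same matrix with an all-ones block planted on $\lfloor n^{1/2}p^{-\gamma}\rfloor$ uniformly random rows and $\lfloor p^{1/2-\gamma}\rfloor$ uniformly random columns.

\medskip
Let $\mathcal F(p,K)$ be the set of matrices $D+\sum_{j=1}^Ka_ja_j'$ with eigenvalues in $[\frac12,2]$, where $D\succ0$ is diagonal and the vectors $a_j$ have disjoint supports. These are factor models in which each response loads on at most one factor. Such a matrix and its inverse satisfy Assumptions 1 and 2 with $d=k=1$, $\xi=0$ and $\kappa=4$. They also have width at most one, as is seen from a hierarchy that first separates the supports.

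\begin{theorem}\label{thm:hard}
Fix $\delta>0$, $b\in[0,\frac12]$ and $c\ge1$, and put $K=\lfloor p^b\rfloor$ and $n=\lceil p^c\rceil$. Assume Hypothesis BPC, or assume Hypothesis PC and $c>3$. Then no polynomial-time estimator satisfies
\begin{equation}\label{eq:toogood}
\|\hat\Sigma-\Sigma^\star\|_F^2\le\frac{Kp^{1-\delta}}{n}
\end{equation}
with probability at least $3/4$ for all $\Sigma^\star\in\mathcal F(p,K)$ and all large $p$.
\end{theorem}

If $\D(\hat\Sigma,\Sigma^\star)\le1$, then the eigenvalues of $\Theta^\star\hat\Sigma$ are at most $4$. On $\mathcal F(p,K)$ this gives $\|\hat\Sigma-\Sigma^\star\|_F^2\le32\,\D(\hat\Sigma,\Sigma^\star)$. Taking $b=\frac12$, we obtain two conclusions about well-conditioned models of width one. Under PC, no polynomial-time estimator achieves $\D\le\epsilon$ from $O(p^{3/2-\delta}/\epsilon)$ samples for all $\epsilon\le1$. Under BPC, none achieves even $\D\le1$ from $O(p^{3/2-\delta})$ samples.

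\section{Further Directions}

Three restrictions remain. First, Theorem~\ref{thm:info} needs no eigenvalue condition, and we do not know whether Corollary~\ref{cor:width} holds without one. Second, the covering step takes time $p^{O(k)}$. An exponent independent of $k$ would be needed for use on large datasets, and we have not studied the estimator numerically. Third, the barrier at constant accuracy rests on the bipartite conjecture, and it would be of interest to derive it from Hypothesis PC alone.

\newpage
\section{Appendix}

\subsection{Proof of Theorem~\ref{thm:main}}

The proof has three steps, of which the first two are deterministic.
\begin{enumerate}
\item We show that a low-rank matrix stays close to low rank when a set of entries containing all its large entries is set to zero.
\item We deduce that $M^\star-\hat S$ is close to a low-rank matrix, whichever cover the algorithm finds.
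\item We bound the error of the pilot estimate and of the convex program \eqref{eq:convex}.
\end{enumerate}

\subsubsection{Deleting the Large Entries of a Low-Rank Matrix}

We use the following fact twice. A finite family of vectors that spans at most $k$ dimensions has a subfamily of size at most $k$ such that every member of the family is a combination of the subfamily with coefficients in $[-1,1]$. Indeed, choose from the family a basis of maximal volume and apply Cramer's rule. We call this subfamily a \emph{skeleton}. If the family is empty or consists of zero vectors, its skeleton is empty.

\begin{lemma}\label{lem:mask}
Let $H$ be a matrix of rank at most $k$ with at most $p$ columns. Let $\B$ be a set of positions such that $|H_{ij}|\le\sigma$ for all $(i,j)\notin\B$. Then there is a matrix $\bar H$ with
\[
\rank(\bar H)\le k(2+\log_2p),\qquad \|\Pj_{\B^c}(H)-\bar H\|_F^2\le(k+1)^2\sigma^2|\B| .
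\]
\end{lemma}

\begin{proof}
For $a=1,2,\dots$, let $J_a$ index a skeleton of the columns of $H$ outside $J_1\cup\dots\cup J_{a-1}$. These sets are disjoint and have size at most $k$. Put $U_m=J_1\cup\dots\cup J_{2^m}$.

Let $b_i$ be the number of positions of $\B$ in row $i$. If $b_i=0$, let $\bar H$ agree with $H$ in row $i$. Otherwise define $m\ge1$ by $2^{m-1}\le b_i<2^m$, and put
\[
\bar H_{ij}=0\ \text{ for }j\in U_m,\qquad \bar H_{ij}=H_{ij}\ \text{ for }j\notin U_m .
\]
The rows with $b_i=0$ form one class, and the rows with a given value of $m$ form another. On each class, $\bar H$ is a submatrix of $H$ padded with zero columns, so it has rank at most $k$. There are at most $2+\log_2p$ classes, which gives the rank bound.

Rows with $b_i=0$ contribute no error, so consider a row with $b_i\ge1$. Since $b_i<2^m$, some $J_a$ with $a\le2^m$ contains no $j$ with $(i,j)\in\B$. Every column outside $U_m$ is a combination of the columns in $J_a$ with coefficients in $[-1,1]$. Hence $|H_{ij}|\le k\sigma$ for all $j\notin U_m$, including those with $(i,j)\in\B$.

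Row $i$ of $\Pj_{\B^c}(H)-\bar H$ therefore has at most $b_i$ nonzeros outside $U_m$, each of magnitude at most $k\sigma$. It has at most $k2^m\le2kb_i$ entries in $U_m$, each of magnitude at most $\sigma$. Its squared norm is at most $(k^2+2k)\sigma^2b_i$, and we sum over $i$.
\end{proof}

\subsubsection{From a Cover to a Sparse Plus Low-Rank Approximation}

\begin{proposition}\label{prop:cover}
Let $M=S-L$ with $S,L\in\Sp^p$ and $\deg(S)\le d$, where the rows of $L$ form at most $K$ groups of rank at most $k$. Suppose that $\|\tilde M-M\|_{\ell_\infty}\le\eta$. Then the matrix $\hat S$ of Section~\ref{sec:est} has at most $4k(d+K)p$ nonzeros, and $M-\hat S=N_0+E$ with
\[
\rank(N_0)\le Ck^2(d+K)\log p,\qquad \|E\|_F^2\le Ck^5(d+K)p\,\eta^2 .
\]
\end{proposition}

\begin{proof}
Put $t_0=\max\{(k+1)d,K\}\le2k(d+K)$. We first show that Step~1 stops at some $t\le t_0$.

Let $I$ index a skeleton of one group of rows of $L$. For $i$ in this group, write $L_{i,:}=\sum_{a\in I}w_aL_{a,:}$ with $|w_a|\le1$. Then
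\[
M_{i,:}-\sum_{a\in I}w_aM_{a,:}=S_{i,:}-\sum_{a\in I}w_aS_{a,:},
\]
which has at most $(k+1)d$ nonzeros. Replacing $M$ by $\tilde M$ changes each entry of the left side by at most $(k+1)\eta=\tau$. So $I$ $t_0$-covers its group, and a cover by at most $K$ sets exists. The greedy algorithm uses at most $1+\log p$ times the optimal number of sets \citep{Chvatal}. Hence $t\le t_0$. It follows that
\[
|\Omega|\le pt_0,\qquad \rank(W)\le kt_0(1+\log p),
\]
the latter because the nonzero columns of $W$ are indexed by the selected sets. The first inequality gives the bound on the sparsity of $\hat S$.

Let $R=(\mathrm{Id}-W)M$. Each row of $\mathrm{Id}-W$ has at most $k+1$ nonzeros and $\ell_1$ norm at most $k+1$. Therefore $\|\tilde R-R\|_{\ell_\infty}\le\tau$, and $|R_{ij}|\le2\tau$ outside $\Omega$. Define
\[
H=-(\mathrm{Id}-W)L,\qquad \B=\Omega\cup\mathrm{support}\big((\mathrm{Id}-W)S\big).
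\]
Then $|\B|\le pt_0+(k+1)dp\le2pt_0$. Outside $\B$ we have $H_{ij}=R_{ij}$, so $|H_{ij}|\le2\tau$ there. Since $M=WM+R$,
\begin{equation}\label{eq:split}
M-\hat S_0=WM+\Pj_{\B^c}(H)+\big[\Pj_{\B\setminus\Omega}(R)+\Pj_\Omega(R-\tilde R)\big].
\end{equation}
The bracket is supported on $\B$ and has entries of magnitude at most $2\tau$.

By symmetry, the \emph{columns} of $L$ form at most $K$ groups of rank at most $k$. Left multiplication preserves this property, so it holds for $H$, however $W$ mixes rows from different groups. We apply Lemma~\ref{lem:mask} with $\sigma=2\tau$ to each group of columns of $H$. This gives a matrix $\bar H$ with
\[
\rank(\bar H)\le Kk(2+\log_2p),\qquad \|\Pj_{\B^c}(H)-\bar H\|_F\le2(k+1)\tau|\B|^{1/2}.
\]
By \eqref{eq:split}, $M-\hat S_0$ is within Frobenius distance $2(k+2)\tau(2pt_0)^{1/2}$ of $WM+\bar H$, which has rank at most $Ck^2(d+K)\log p$. Averaging with the transpose at most doubles the rank and does not increase the distance.
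\end{proof}

\subsubsection{From the Approximation to the Kullback--Leibler Bound}

The next two lemmas are standard, and we include their short proofs.

\begin{lemma}\label{lem:svt}
Let $N=N_0+E$ with $\rank(N_0)\le r$, and let $\|\tilde N-N\|_2\le\rho$. Let $\hat N$ be obtained by soft-thresholding the singular values of $\tilde N$ at $2\rho$. Then
\[
\rank(\hat N)\le r+\|E\|_F^2/\rho^2,\qquad \|\hat N-N\|_F^2\le18r\rho^2+10\|E\|_F^2 .
\]
\end{lemma}

\begin{proof}
By Weyl's inequalities, $\sigma_j(\tilde N)>2\rho$ implies $\sigma_j(N)>\rho$, and $\sigma_{r+j}(N)\le\sigma_j(E)$. This gives the rank bound. The matrix $\hat N-N$ has spectral norm at most $3\rho$. It differs from $-E$ by a matrix of rank $r_1\le2r+\|E\|_F^2/\rho^2$. We bound its first $r_1$ singular values by $3\rho$ and the others by those of $E$.
\end{proof}

\begin{lemma}\label{lem:pilot}
There is an absolute constant $C_0$ such that, if $n\ge Cp$, then $\rho\le\frac14$ and with probability at least $1-p^{-2}$,
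\[
|\tilde M_{ij}-M^\star_{ij}|\le\tfrac\eta2(\tilde M_{ii}\tilde M_{jj})^{1/2}\ \text{ for all }i,j,\qquad (1-\rho)\tilde M\preceq M^\star\preceq(1+\rho)\tilde M .
\]
\end{lemma}

\begin{proof}
Let $V$ be the sample covariance of $\nu$ samples from $\N(0,\Gamma)$ in dimension $m$, and suppose that $a=(\sqrt m+3\sqrt{\log p})/\sqrt\nu$ is less than one. Then $(1-a)^2\Gamma\preceq V\preceq(1+a)^2\Gamma$ except with probability $2p^{-9/2}$ \citep{DS}. Applying this to $\Sigma_n$ gives the second claim, since $(n-p+2)/n=1-O(p/n)$.

For the first claim, fix a pair $T$ of indices. If $M^\star=\Sigma^\star$, then $\tilde M_{T,T}$ is a sample covariance with $m=2$ and $\nu=n$. If $M^\star=\Theta^\star$, then $(\tilde M_{T,T})^{-1}$ is distributed as a sample covariance with $m=2$, $\nu=n-p+2$ and $\Gamma=(\Theta^\star_{T,T})^{-1}$ \citep[Theorem 3.2.11]{Muirhead}. In both cases we get
\[
-\tfrac\eta2\tilde M_{T,T}\preceq M^\star_{T,T}-\tilde M_{T,T}\preceq\tfrac\eta2\tilde M_{T,T},
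\]
which implies the entrywise bound on $T\times T$. A union bound over at most $p^2/2$ events completes the proof.
\end{proof}

\noindent\underline{\textbf{Proof of Theorem~\ref{thm:main}}}: We work on the event of Lemma~\ref{lem:pilot}. The assumptions and the loss are invariant under rescaling of the coordinates, so we may take $\tilde M_{ii}=1$. Then $\frac34\le M^\star_{ii}\le\frac54$.

Each row of $F^\star$ has norm at most $\frac54\xi$, so it has at most $7\xi^2/\eta^2$ entries larger than $\eta/2$ in magnitude. Move these entries into $S^\star$, call the result $S$, and put $M=S-L^\star$. Then
\[
\deg(S)\le d+7\xi^2/\eta^2,\qquad \|\tilde M-M\|_{\ell_\infty}\le\eta,\qquad \|M^\star-M\|_F^2\le2p\xi^2 .
\]
Write $u=d+K+\xi^2/\eta^2$. Proposition~\ref{prop:cover} gives $\hat S-M^\star=N_0+E$ with $\rank(N_0)\le Ck^2u\log p$ and $\|E\|_F^2\le Ck^5up\eta^2$.

By Assumption~2, there is a subspace of codimension at most $kK$ on which $x'M^\star x\ge\kappa^{-1}x'\diag(M^\star)x$. On this subspace $x'\tilde Mx\ge\frac{3}{5\kappa}x'x$. So $\tilde M$ has at most $kK$ eigenvalues below $1/(2\kappa)$, and we can write $Q=Q_0+Q_1$ with $\rank(Q_0)\le kK$ and $\|Q_1\|_2^2\le2\kappa$. Put
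\[
N=Q(\hat S-M^\star)Q,\qquad \tilde N=Q(\hat S-\tilde M)Q,\qquad \hat N=Q\hat LQ .
\]
Then $N-Q_1EQ_1$ has rank at most $\rank(N_0)+2kK$, and $\|Q_1EQ_1\|_F\le2\kappa\|E\|_F$. Moreover $\|\tilde N-N\|_2\le\rho$, and by \eqref{eq:convex} the matrix $\hat N$ is the soft-thresholding of $\tilde N$ at $2\rho$. Since $\rho^2\log p=p\eta^2$, Lemma~\ref{lem:svt} yields
\[
\|\hat N-N\|_F^2\le Ck^5\kappa^2up\eta^2,\qquad \rank(\hat L)\le Ck^5\kappa^2u\log p .
\]
The rank bound and Proposition~\ref{prop:cover} prove the second claim.

The matrix $Q\hat MQ=\mathrm{Id}+\tilde N-\hat N$ has eigenvalues in $[\frac12,\frac32]$, and $QM^\star Q$ has eigenvalues in $[\frac34,\frac54]$. This proves $\frac13\Sigma^\star\preceq\hat\Sigma\preceq3\Sigma^\star$. The difference of these two matrices is $N-\hat N$. By \eqref{eq:loss},
\[
\D(\hat\Sigma,\Sigma^\star)=\D(Q\hat MQ,QM^\star Q)\le\tfrac43\|\hat N-N\|_F^2\le Ck^5\kappa^2p\,\big[(d+K)\eta^2+\xi^2\big],
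\]
which completes the first claim. \qed

\subsection{Models of Bounded Width and Models with Covariates}

\begin{proof}[Proof of Proposition~\ref{prop:tw}]
Let $J$ be the joint precision matrix. For the first claim, take a tree decomposition with bags of size at most $w+1$. By duplicating bags, we may assume that the tree is rooted and binary, and that each variable is assigned its own leaf, whose bag contains it. For a node $x$, let $A$ be the set of variables assigned to leaves of the subtree at $x$.

Suppose that $u\in A$ and $v\notin A$ are adjacent, so that they share a bag. If this bag is in the subtree, then $v$ lies in the bag of $x$. Otherwise $u$ does. The nonzeros of $J_{A,A^c}$ are thus covered by $w+1$ rows and columns, and $\width(J)\le w+1$. By \eqref{eq:nullity} the same bound holds for $J^{-1}$. Intersecting the clusters with the observed indices transfers it to the covariance of $Y$, and \eqref{eq:nullity} transfers it to the precision matrix of $Y$.

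For the second claim, $S=J_{YY}$ and $L=J_{Y\zeta}J_{\zeta\zeta}^{-1}J_{\zeta Y}$. Replace $J_{YY}$ by $a\,\mathrm{Id}$ with $a>\|L\|_2$. The result is positive definite, and its graph has treewidth at most $w$. The first claim gives $\width(L)=\width(a\,\mathrm{Id}-L)\le w+1$.
\end{proof}

\begin{lemma}\label{lem:pieces}
If $\width(L)\le k$ and $1\le s<p$, then $[p]$ can be partitioned into at most $3p/s$ groups $G$, each with $|G|\le2s$ and $\rank(L_{G,G^c})\le2k$.
\end{lemma}

\begin{proof}
Fix a hierarchy that attains the width, and call a cluster \emph{large} if it has more than $s$ elements. Let $m$ be the number of large clusters with no large child. They are disjoint, so $m\le p/s$. They have size at most $2s$, and we make each of them a group. There are $m-1$ clusters with two large children. The clusters with exactly one large child therefore form at most $2m-1$ maximal chains.

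Every index not yet in a group lies in the small child of exactly one cluster on such a chain. Along each chain, merge consecutive small children into a group, and close the group as soon as its size exceeds $s$. All groups have size at most $2s$. All except the last one on each chain have size greater than $s$. So there are at most $p/s+2m\le3p/s$ groups.

Each group has the form $G=A\setminus A_1$, where $A$ is a cluster and $A_1$ is empty or a cluster inside $A$. The blocks $L_{G,A^c}$ and $L_{G,A_1}$ are submatrices of $L_{A,A^c}$ and $L_{A_1^c,A_1}$, so each has rank at most $k$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:width}]
Apply Lemma~\ref{lem:pieces} with $s=\sqrt p$, and move the entries of $L^\star$ within groups to the sparse component. Assumptions 1 and 2 then hold with degree at most $d+2\sqrt p$, with $K=\lfloor3\sqrt p\rfloor$ groups of rank at most $2k$, and with $\xi=0$. Theorem~\ref{thm:main} gives the result.
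\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:sdr}]
After a linear change of the covariates, $\frac1n\sum_iX^{(i)}{X^{(i)}}'=\mathrm{Id}$. The least squares estimate is $\tilde B=B^\star+n^{-1/2}(\Sigma^\star)^{1/2}G$, where $G$ is a $p\times q$ standard Gaussian matrix. The residual covariance is distributed as the sample covariance of $n-q\ge n/2$ samples from $\N(0,\Sigma^\star)$. We compute $\hat\Sigma$ from it.

With probability at least $1-2p^{-2}$, we have $\D(\hat\Sigma,\Sigma^\star)\le2\mathcal E$, $\frac13\Sigma^\star\preceq\hat\Sigma\preceq3\Sigma^\star$, and $\|G\|_2\le4\sqrt p+\sqrt q$. On this event,
\[
\|\hat\Sigma^{-1/2}(\tilde B-B^\star)\|_2\le\rho_1\triangleq8\sqrt{(p+q)/n}.
\]
Define $\hat\Sigma^{-1/2}\hat B$ by soft-thresholding $\hat\Sigma^{-1/2}\tilde B$ at $2\rho_1$. Lemma~\ref{lem:svt} with $E=0$ gives $\|\hat\Sigma^{-1/2}(\hat B-B^\star)\|_F^2\le18r\rho_1^2$. The averaged divergence is
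\[
\D(\hat\Sigma,\Sigma^\star)+\tfrac12\tr\big[(\hat B-B^\star)'(\Theta^\star+\hat\Sigma^{-1})(\hat B-B^\star)\big]\le2\mathcal E+36r\rho_1^2 .\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:info}}

We first show that $\mathcal V$ is covered by the images of $p^{O(\ell)}$ polynomial maps, each of degree $O(p)$ in $O(\ell)$ variables. There are $p^{O(\ell)}$ choices for the support of $S$ together with the hierarchy or the partition. Fix one such choice.

In the second case, $L=UVU'$, where $V\in\Sp^{kK}$ and $U$ is block diagonal with $k$ columns per group. In the first case, for each cluster $A$ let the $k$ columns of $U_A$ span the column space of $L_{A,A^c}$. If $A$ has children $A_1$ and $A_2$, then
\[
U_A=\begin{pmatrix}U_{A_1}&0\\0&U_{A_2}\end{pmatrix}R_A,\qquad L_{A_1,A_2}=U_{A_1}V_AU_{A_2}'
\]
for some $R_A\in\R^{2k\times k}$ and $V_A\in\R^{k\times k}$. So $L$ is a polynomial of degree $O(p)$ in its diagonal, the $U_{\{i\}}$, the $R_A$ and the $V_A$. This proves the claim.

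For $\Theta\in\mathcal V$ put $\Delta=(\Sigma^\star)^{1/2}(\Theta-\Theta^\star)(\Sigma^\star)^{1/2}$, and let $\mathcal U$ be the set of matrices $\Delta/\|\Delta\|_F$ with $\Delta\ne0$. Under each parametrization, consider the polynomials
\[
\Delta_{ij},\qquad \Delta_{ij}^2-(a/p^2)^2\|\Delta\|_F^2\qquad(i,j\in[p],\ a\in[p^2]).
\]
Their signs determine $\Delta/\|\Delta\|_F$ to within $1/p$ in Frobenius norm. A family of $m$ polynomials of degree at most $g$ in $v$ variables has at most $(Cmg)^v$ sign patterns \citep{Warren,PR}. Hence $\mathcal U$ has a $(1/p)$-net with at most $p^{C\ell}$ elements.

Let $Z=(\Theta^\star)^{1/2}\Sigma_n(\Theta^\star)^{1/2}-\mathrm{Id}$. For a fixed $U$ with $\|U\|_F=1$, Bernstein's inequality gives $|\tr(UZ)|\le C(\sqrt{x/n}+x/n)$ except with probability $2e^{-x}$. We take a union bound over the net. With probability at least $1-p^{-2}$, we then have both $\|Z\|_2\le C\sqrt{p/n}\le\frac12$ and
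\begin{equation}\label{eq:sup}
\sup_{U\in\mathcal U}|\tr(UZ)|\le C\sqrt{\frac{\ell\log p}{n}}+\frac{\|Z\|_F}{p}\le C\sqrt{\frac{\ell\log p}{n}} .
\end{equation}

Let $\hat\Theta$ minimize $\tr(\Theta\Sigma_n)-\log\det\Theta$, to within $1/n$, over all $\Theta\in\mathcal V$ with $\frac12\Sigma_n^{-1}\preceq\Theta\preceq2\Sigma_n^{-1}$. On the event above $\Theta^\star$ is feasible, and the matrix $\Delta$ corresponding to $\hat\Theta$ satisfies $\frac13\mathrm{Id}\preceq\mathrm{Id}+\Delta\preceq4\,\mathrm{Id}$. Comparing the objective at $\hat\Theta$ and $\Theta^\star$ gives
\[
\tfrac1{32}\|\Delta\|_F^2\le\tr(\Delta)-\log\det(\mathrm{Id}+\Delta)\le|\tr(\Delta Z)|+\tfrac1n .
\]
By \eqref{eq:sup}, $\|\Delta\|_F^2\le C\ell\log p/n$. Finally, \eqref{eq:loss} gives $\D(\hat\Theta^{-1},\Sigma^\star)\le\frac32\|\Delta\|_F^2$. \qed

\subsection{Proof of Theorem~\ref{thm:hard}}

We may assume $\delta<\frac12$. Put $\gamma=\delta/8$, $s_0=\lfloor p^{1/2-\gamma}\rfloor$ and $\mu=1/\log p$. Let $T\subseteq[p]$ be the planted set of vertices or columns, with $T=\emptyset$ under the null hypothesis. We turn the input into a sample with one hidden factor, surround that factor by $K-1$ artificial ones, and use an estimator satisfying \eqref{eq:toogood} to detect it.

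\subsubsection{From a Planted Clique to One Factor}

For a set $A$ with indicator vector $1_A$, write $\Delta(A)=\theta\,(1_A1_A'-\iota\diag(1_A))$, where $\theta>0$ and $\iota\in\{0,1\}$ are chosen in the next lemma.

\begin{lemma}\label{lem:onefactor}
The input of BPC, or of PC if $c>3$, can be mapped in polynomial time to a data matrix whose law given $T$ is within total variation $o(1)$ of $n$ samples from $\N(0,\mathrm{Id}+\Delta(T))$. Here $\theta$ and $\iota$ are known, and $p^{-\gamma-o(1)}\le\theta\sqrt n\le1$.
\end{lemma}

\begin{proof}
Let $\phi$ be the standard normal density. Replace each bit equal to $1$ by a draw from $\N(\mu,1)$. Replace each bit equal to $0$ by a draw from the density proportional to $(2\phi(x)-\phi(x-\mu))_+$, obtained by rejection from $\phi$. The function $2\phi(x)-\phi(x-\mu)$ is negative only when $x>(\log2)/\mu$. A fair bit therefore becomes standard normal up to total variation $\exp(-\Omega(\log^2p))$. This error remains $o(1)$ when summed over all bits.

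\emph{The case of BPC.} Let $n_1=\lfloor n^{1/2}p^{-\gamma}\rfloor$. Multiplying on the left by a Haar orthogonal matrix gives $Z=\mu\sqrt{n_1}\,u1_T'+G$, where $u$ is uniform on the unit sphere and $G$ is an independent standard Gaussian matrix. Draw $\chi$ from the chi distribution with $n$ degrees of freedom, and set $a=\min\{1,\chi/(2\sqrt n)\}$. Output $aZ+\sqrt{1-a^2}\,G_1$, where $G_1$ is a fresh standard Gaussian matrix. Since $\chi u\sim\N(0,\mathrm{Id})$ and $\chi\le2\sqrt n$ with probability $1-o(1)$, the claim holds with $\theta=\mu^2n_1/(4n)$ and $\iota=0$.

\emph{The case of PC.} Take $\theta=\mu/\sqrt n$ and $\iota=1$, and write $\Sigma_0=\mathrm{Id}+\Delta(T)$. Let $G$ denote a symmetric matrix with independent $\N(0,1)$ entries above the diagonal and $\N(0,2)$ entries on it. Symmetrizing the transformed adjacency matrix and drawing a fresh diagonal gives $\sqrt n\,\Delta(T)+G$. From this we form $V=n\Sigma_0+\sqrt n\,G$.

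When $n/p^3\to\infty$, the total variation distance between $n\,\mathrm{Id}+\sqrt n\,G$ and the $\mathrm{Wishart}(n,\mathrm{Id})$ law tends to zero \citep{JL,BDER}. So $\mathrm{Wishart}(n,\Sigma_0)$ is within $o(1)$ of $n\Sigma_0+\sqrt n\,\Sigma_0^{1/2}G\Sigma_0^{1/2}$. In an eigenbasis of $\Sigma_0$, the matrices $G$ and $\Sigma_0^{1/2}G\Sigma_0^{1/2}$ have independent centered Gaussian entries on and above the diagonal, with variance ratios $1+O(s_0\theta)$. Their Kullback--Leibler divergence is $O(p^2s_0^2\theta^2)=O(p^3/n)=o(1)$. Hence $V$ is within $o(1)$ of $\mathrm{Wishart}(n,\Sigma_0)$.

If $V\succ0$, output $OV^{1/2}$, where $O$ is a uniformly random $n\times p$ matrix with orthonormal columns. Otherwise output zero. This map sends $\mathrm{Wishart}(n,\Sigma_0)$ to $n$ samples from $\N(0,\Sigma_0)$.
\end{proof}

\subsubsection{From One Factor to Many}

Keep each coordinate independently with probability $\mu$, and replace the other coordinates by fresh standard normal data. This replaces $T$ by its kept part, which we again call $T$. Put $\pi_0=\mu s_0/p$. The laws $\mathrm{Binomial}(s_0,\mu)$ and $\mathrm{Binomial}(p,\pi_0)$ are within total variation $\mu$ and $\pi_0$, respectively, of the same Poisson law \citep{BH}. Given its size, $T$ is uniformly distributed. At a cost of $o(1)$, we may therefore assume the following:
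\begin{itemize}
\item given $T$, the data $\mathbf Y_0$ are $n$ samples from $\N(0,\Sigma_0)$ with $\Sigma_0=\mathrm{Id}+\Delta(T)$;
\item under the alternative, $T$ contains each index independently with probability $\pi_0$.
\end{itemize}

Let $\pi=\pi_0/(1+(K-1)\pi_0)$ and $s=\pi p$. Since $K\pi_0\le p^{-\gamma}$, we have $s=p^{1/2-\gamma-o(1)}$. Independently for each coordinate, assign the label $j\in[K-1]$ with probability $\pi$ for each $j$, and no label otherwise. Let $T_j$ be the set of coordinates with label $j$. Overwrite the coordinates in each $T_j$ by fresh Gaussian samples whose covariance is the corresponding block of $\mathrm{Id}+\Delta(T_j)$. Put $T_K=T\setminus\bigcup_{j<K}T_j$. Given these sets, the new data are $n$ samples from $\N(0,\Sigma^\star)$ with
\[
\Sigma^\star=\mathrm{Id}+\sum_{j=1}^K\Delta(T_j).
\]
Let $\hat\Sigma$ be the output of the estimator on these data.

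Under the alternative, each coordinate lies in $T_K$ with probability $\pi_0(1-(K-1)\pi)=\pi$. The sets $T_1,\dots,T_K$ are therefore exchangeable. As $\Sigma^\star$ is symmetric in them, the joint law of $(T_1,\dots,T_K,\hat\Sigma)$ is invariant under permutations of the sets. With probability $1-o(1)$, all the sizes $|T_j|$ lie in $[0.9s,1.1s]$. In that case $\|\Sigma^\star-\mathrm{Id}\|_2\le1.1s\theta=o(1)$, so $\Sigma^\star\in\mathcal F(p,K)$.

\subsubsection{From an Estimator to a Test}

For $v\in[p]$, let $A_v=\{v\}\cup\{i:\hat\Sigma_{vi}>\theta/2\}$. Call $j$ \emph{found} if $|A_v\triangle T_j|\le0.1s$ for some $v$. If $v\in T_j$, then each $i\in A_v\triangle T_j$ satisfies $|\hat\Sigma_{vi}-\Sigma^\star_{vi}|\ge\theta/2$. Whenever \eqref{eq:toogood} holds, it follows that
\[
\sum_{j=1}^K\sum_{v\in T_j}|A_v\triangle T_j|\le\frac{4Kp^{1-\delta}}{n\theta^2}\le Ks^2p^{-\delta+4\gamma+o(1)}=o(Ks^2).
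\]
On the event that all sizes are at least $0.9s$, each $j$ that is not found contributes at least $0.09s^2$ to the left side. So under the alternative, with probability at least $3/4-o(1)$, all but $o(K)$ indices $j$ are found. By exchangeability, the index $K$ is found with probability at least $3/4-o(1)$.

Let $\hat\Sigma_0$ be the sample covariance of $\mathbf Y_0$, the data before overwriting, and let $u_A=1_A/\sqrt{|A|}$. Our test rejects the null hypothesis if, for some $v$,
\[
|A_v|\le2s\qquad\text{and}\qquad u_{A_v}'\hat\Sigma_0u_{A_v}>1+s\theta/4 .
\]
This test runs in polynomial time. Chi-square tail bounds and a union bound show that, under either hypothesis and with probability $1-o(1)$,
\[
\max_{1\le|A|\le2s}\left|\frac{u_A'\hat\Sigma_0u_A}{u_A'\Sigma_0u_A}-1\right|\le C\sqrt{\frac{s\log p}{n}}=o(s\theta).
\]
The last step uses $\sqrt s\cdot\theta\sqrt n\ge p^{1/4-3\gamma/2-o(1)}$ and $\gamma<1/16$.

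Under the null hypothesis $\Sigma_0=\mathrm{Id}$, so the test rejects with probability $o(1)$. Under the alternative, suppose that the index $K$ is found by $v$ and that $|T_K|\in[0.9s,1.1s]$. Then $|A_v|\le1.2s$ and $|A_v\cap T|\ge0.8s$. For large $p$,
\[
u_{A_v}'\Sigma_0u_{A_v}\ge1+\theta\left(\frac{(0.8s)^2}{1.2s}-1\right)\ge1+\frac{s\theta}{2},
\]
so the test rejects. The two error probabilities sum to at most $1/4+o(1)$, which contradicts the hypothesis. \qed

\end{document}
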